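# A SHORT PROOF OF THE IRRELEVANT NATURAL EXTENSION THEOREM FOR CHOICE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For choice functions that are coherent in the sense of De Bock and de Cooman, Van Camp and Miranda determined the least informative joint model that has a given marginal and satisfies an assessment of epistemic irrelevance, and they represented it by sets of desirable gambles. We give a short proof of both statements. It starts from the coherence axioms, and its only external ingredient is Zorn's lemma: the representation and natural extension results that it needs are proved as well. As in the original theorem, there are finitely many logically independent variables, gamble sets are finite, and irrelevance refers to all non-empty events. The possibility spaces need not be finite, provided that gambles are bounded.

Keywords: Choice functions, sets of desirable gamble sets, separation, natural extension, epistemic irrelevance.

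## 1. INTRODUCTION

A subject has a belief model for a variable $X_2$, and judges that no information about another variable $X_1$ would make her revise it. To what does this commit her about the pair $(X_1,X_2)$? The answer is called the *irrelevant natural extension* of her model. It is easy to list commitments that she must accept. The difficulty is to show that, taken together, they are consistent and imply nothing new about $X_2$, whatever she learns about $X_1$.

De Cooman and Miranda [3] solved this problem for sets of desirable gambles, which describe pairwise comparisons. Choice functions, as studied by Seidenfeld et al. [6], can also describe choices that do not reduce to such comparisons. De Bock and de Cooman [2] axiomatised them through *sets of desirable gamble sets*, and proved a representation theorem and a natural extension theorem. In that framework, and for finite possibility spaces, the problem was solved by Van Camp and Miranda [7, Theorem 15]. Van Camp, Blackwell and Konek [8] went on to treat epistemic independence, building on the representation theorem. Other treatments of natural extension and representation are due to Campbell-Moore [1] and de Cooman et al. [4].

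The proof in [7] expands an arbitrary element of the candidate extension into positive combinations of generators, modifies the coefficients, and appeals to a dominance lemma. This is done once to add variables to a model [7, Proposition 11], and again, with a summation over the values of the irrelevant variables, to deal with irrelevance [7, Lemma 17]. It also relies on both theorems of [2] and on the weak extension result in [3].

We replace these computations by a separation argument. If a gamble set $A$ does not belong to the marginal model, then some coherent set of desirable gambles $D$ is compatible with that model and disjoint from $A$. Using $D$ for every value of the other variables gives a joint model that is compatible with the irrelevance assessment and excludes every called-off version of $A$. This yields consistency, the correct marginal and irrelevance in one step.

The work is not moved into the general theorems. We obtain $D$ directly, as the complement of a maximal set of gambles, with a single use of the axiom on positive combinations. This bypasses the theory of maximal choice models developed in [2]. It also removes the need for a dominance lemma, and for the nested induction that takes that axiom from two gamble sets to many [1, Proposition 3.2].

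Section 2 contains the definitions and the separation argument. Section 3 introduces the multivariate setting and states the theorem, and Section 4 closes with some comments. All proofs are given in full in the Appendix.

## 2. SETS OF DESIRABLE GAMBLE SETS & SEPARATION

Let $\mathcal X$ be a non-empty set. A *gamble* is a bounded real function on $\mathcal X$, and $\mathcal L=\mathcal L(\mathcal X)$ is the linear space of all gambles, ordered point-wise. For a gamble or a tuple of real numbers, '$>0$' means 'non-negative and not identically zero'. We put $\mathcal L_{>0}:=\{f\in\mathcal L:f>0\}$ and $\mathcal L_{\le0}:=\{f\in\mathcal L:f\le0\}$, and for $F\subseteq\mathcal L$,
$$\operatorname{posi}(F):=\Big\{\sum_{k=1}^m\lambda_kf_k: m\ge1,\ f_1,\dots,f_m\in F,\ \lambda_{1:m}>0\Big\}.$$
A *gamble set* is a finite, possibly empty, subset of $\mathcal L$. The collection of all gamble sets is $\mathcal Q=\mathcal Q(\mathcal X)$, and its subsets are called *assessments*. One set *meets* another if their intersection is non-empty.

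### 2.1. Coherence

A set of desirable gamble sets $K$ lists the gamble sets that the subject believes to contain a gamble preferable to $0$. It encodes the choice function that rejects $f$ from $A\cup\{f\}$ exactly when $\{g-f:g\in A\}\in K$.

**Definition 1** (Coherent set of desirable gamble sets [2]). A set $K\subseteq\mathcal Q$ is *coherent* if

- K$_0$. $\emptyset\notin K$;
- K$_1$. $A\in K$ implies $A\setminus\{0\}\in K$;
- K$_2$. $\{f\}\in K$ whenever $f>0$;
- K$_3$. $\{\lambda_{u,v}u+\mu_{u,v}v:u\in A_1,v\in A_2\}\in K$ whenever $A_1,A_2\in K$ and all $(\lambda_{u,v},\mu_{u,v})>0$;
- K$_4$. every gamble set that includes a member of $K$ belongs to $K$.

**Definition 2** (Coherent set of desirable gambles). A set $D\subseteq\mathcal L$ is *coherent* if

- D$_1$. $0\notin D$;
- D$_2$. $\mathcal L_{>0}\subseteq D$;
- D$_3$. $\lambda f+\mu g\in D$ whenever $f,g\in D$ and $(\lambda,\mu)>0$.

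A coherent $D$ satisfies $\operatorname{posi}(D)=D$. It is disjoint from $\mathcal L_{\le0}$, because a non-zero $f\le0$ in $D$ would give $0=f+(-f)\in D$.

### 2.2. Separation and natural extension

For $D\subseteq\mathcal L$, let $K_D:=\{A\in\mathcal Q:A\cap D\ne\emptyset\}$. For an assessment $\mathcal A$, let $\overline{\mathbf D}(\mathcal A)$ consist of the coherent $D$ that meet every member of $\mathcal A$, that is, for which $\mathcal A\subseteq K_D$.

**Lemma 1** (Separation). *If $K\subseteq\mathcal Q$ is coherent and $B\in\mathcal Q\setminus K$, then some $D$ in $\overline{\mathbf D}(K)$ is disjoint from $B$.*

This is the content of the representation theorem of De Bock and de Cooman [2, Theorem 7]. Our proof is a Lindenbaum-type argument, of the kind used by Scott [5] for entailment relations with several conclusions.

Following [2], let $\mathcal L^{\mathrm s}_{>0}:=\{\{f\}:f\in\mathcal L_{>0}\}$ and
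$$\begin{aligned}
\operatorname{Rs}(\mathcal A)&:=\{B\in\mathcal Q:(\exists C\in\mathcal A)\ C\setminus\mathcal L_{\le0}\subseteq B\},\\
\operatorname{Posi}(\mathcal A)&:=\Big\{\Big\{\sum_{k=1}^m\lambda_k^{f_{1:m}}f_k:f_{1:m}\in A_1\times\dots\times A_m\Big\}:m\ge1,\ A_1,\dots,A_m\in\mathcal A,\ \text{all }\lambda^{f_{1:m}}_{1:m}>0\Big\}.
\end{aligned}$$
We use the abbreviation
$$\operatorname{Ex}(\mathcal A):=\operatorname{Rs}(\operatorname{Posi}(\mathcal L^{\mathrm s}_{>0}\cup\mathcal A)).$$
The operator Posi picks one positive combination for each tuple $f_{1:m}$, and Rs asks that the picked gambles lie in $B\cup\mathcal L_{\le0}$. Hence a gamble set $B$ belongs to $\operatorname{Ex}(\mathcal A)$ if and only if there is a list $A_1,\dots,A_m$ in $\mathcal L^{\mathrm s}_{>0}\cup\mathcal A$, with $m\ge1$, such that
$$\operatorname{posi}(\{f_1,\dots,f_m\})\text{ meets }B\cup\mathcal L_{\le0}\quad\text{for all }f_1\in A_1,\dots,f_m\in A_m.\tag{1}$$
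We call such a list a *certificate* for $B$.

**Proposition 2.** *For any assessment $\mathcal A$ and any gamble set $B$, the following are equivalent:*

- (i) *$B\in\operatorname{Ex}(\mathcal A)$;*
- (ii) *$B$ meets every $D$ in $\overline{\mathbf D}(\mathcal A)$;*
- (iii) *$B$ belongs to every coherent $K$ that includes $\mathcal A$.*

*Moreover, $\operatorname{Ex}(\mathcal A)$ includes $\mathcal A$, and it is coherent if it does not contain $\emptyset$.*

This too is in substance due to De Bock and de Cooman [2, Theorems 7 and 10]. The reformulation (1), and the check of Axiom K$_3$ by joining lists, can be found in Campbell-Moore [1, Section 2.5 and Sublemma 2.3.1].

**Example 1** (running example). A coin is known to be biased, in an unknown direction. With $\mathcal X=\{\mathrm H,\mathrm T\}$, $u(\mathrm H)=1$ and $u(\mathrm T)=-1$, we model this by the assessment $\mathcal A=\{\{u,-u\}\}$. The coherent sets
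$$D_{\mathrm H}:=\{g:g(\mathrm H)>0\}\cup\mathcal L_{>0}\quad\text{and}\quad D_{\mathrm T}:=\{g:g(\mathrm T)>0\}\cup\mathcal L_{>0}$$
both meet $\{u,-u\}$. By Proposition 2 they meet every member of $K_{\mathrm{coin}}:=\operatorname{Ex}(\mathcal A)$, which is therefore coherent. ⧫

## 3. MULTIVARIATE MODELS

### 3.1. Notation, marginalisation & weak extension

Let the variables $X_1,\dots,X_n$ take values in non-empty sets $\mathcal X_1,\dots,\mathcal X_n$. They are logically independent: for $J\subseteq\{1,\dots,n\}$, the tuple $X_J$ ranges over all of $\mathcal X_J:=\times_{j\in J}\mathcal X_j$. The empty product is a singleton. We write $1{:}n$ for the full index set and $J^c$ for the complement of $J$.

As usual, a gamble on $\mathcal X_J$ is identified with the gamble on a larger product that ignores the additional coordinates, and similarly for events. This respects linear combinations and the order. The subscript in $\operatorname{Ex}_J$ and $\overline{\mathbf D}_J$ indicates that the possibility space is $\mathcal X_J$.

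The *marginal* of $K\subseteq\mathcal Q(\mathcal X_{1:n})$ is $\operatorname{marg}_JK:=K\cap\mathcal Q(\mathcal X_J)$. In the other direction, the *weak extension* operators [7, Equations (13) and (14)] act on $K\subseteq\mathcal Q(\mathcal X_J)$ and $D\subseteq\mathcal L(\mathcal X_J)$ by
$$\operatorname{ext}_{1:n}(K):=\operatorname{Ex}_{1:n}(K)\quad\text{and}\quad\operatorname{ext}^{\mathbf D}_{1:n}(D):=\operatorname{posi}(\mathcal L(\mathcal X_{1:n})_{>0}\cup D).$$

We need one more construction. The *slices* of a gamble $f$ on $\mathcal X_{1:n}$ are the gambles $f(z,\cdot)$ on $\mathcal X_J$, for $z$ in $\mathcal X_{J^c}$. The *lift* of $D\subseteq\mathcal L(\mathcal X_J)$ is
$$D^\uparrow:=\{f\in\mathcal L(\mathcal X_{1:n})\setminus\{0\}:\text{every slice of }f\text{ lies in }D\cup\{0\}\}.$$
For finite spaces, this construction comes from de Cooman and Miranda's treatment of irrelevance [3, Section 6]. Below, $\mathbb I_E$ is the indicator of an event $E$, and $\mathbb I_EA:=\{\mathbb I_Eg:g\in A\}$.

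**Lemma 3.** *If $D\subseteq\mathcal L(\mathcal X_J)$ is coherent, then so is $D^\uparrow$, and*
$$\mathbb I_Eg\in D^\uparrow\Leftrightarrow g\in D$$
*for all $g$ in $\mathcal L(\mathcal X_J)$ and all non-empty $E\subseteq\mathcal X_{J^c}$. In particular, $D\subseteq D^\uparrow$.*

### 3.2. Irrelevant natural extension

Fix disjoint non-empty index sets $I$ and $O$. On learning that $X_I$ lies in a non-empty set $E\subseteq\mathcal X_I$, a subject with joint model $K$ has the following model for $X_O$ [7, Section 4.3]:
$$\operatorname{marg}_O(K\rfloor E):=\{A\in\mathcal Q(\mathcal X_O):\mathbb I_EA\in K\}.$$

**Definition 3** ([7, Definitions 12 and 13]). A set $K\subseteq\mathcal Q(\mathcal X_{1:n})$ satisfies *epistemic irrelevance* of $X_I$ to $X_O$ if $\operatorname{marg}_O(K\rfloor E)=\operatorname{marg}_OK$ for all non-empty $E\subseteq\mathcal X_I$. The *$X_I$–$X_O$ irrelevant natural extension* $\operatorname{ext}^{\mathrm{irr}}_{1:n}(K_O)$ of $K_O\subseteq\mathcal Q(\mathcal X_O)$ is the smallest coherent $K$ with this property and with $\operatorname{marg}_OK=K_O$, if there is one.

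Since $E=\mathcal X_I$ is allowed, irrelevance and the condition on the marginal together say exactly that
$$\mathbb I_EA\in K\Leftrightarrow A\in K_O\quad\text{for all }A\in\mathcal Q(\mathcal X_O)\text{ and all non-empty }E\subseteq\mathcal X_I.\tag{2}$$

We can now state the main result. For finite possibility spaces, it is Theorem 15 of Van Camp and Miranda [7].

**Theorem 4.** *Let $I$ and $O$ be disjoint non-empty subsets of $\{1,\dots,n\}$, let $K_O\subseteq\mathcal Q(\mathcal X_O)$ be coherent, and put*
$$\begin{aligned}
\mathcal A^{\mathrm{irr}}_{I\to O}&:=\{\mathbb I_EA:A\in K_O,\ \emptyset\ne E\subseteq\mathcal X_I\},\\
K^{\mathrm{irr}}_{I\cup O}&:=\operatorname{Rs}(\operatorname{Posi}(\mathcal L^{\mathrm s}(\mathcal X_{I\cup O})_{>0}\cup\mathcal A^{\mathrm{irr}}_{I\to O})).
\end{aligned}$$
*Then $K^{\mathrm{irr}}_{I\cup O}$ is coherent, the $X_I$–$X_O$ irrelevant natural extension of $K_O$ exists, and*
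$$\operatorname{ext}^{\mathrm{irr}}_{1:n}(K_O)=\operatorname{ext}_{1:n}(K^{\mathrm{irr}}_{I\cup O})=\bigcap\big\{K_{\operatorname{ext}^{\mathbf D}_{1:n}(D)}:D\in\overline{\mathbf D}_{I\cup O}(K^{\mathrm{irr}}_{I\cup O})\big\}.\tag{3}$$

The proof uses the lifts of the elements of $\overline{\mathbf D}_O(K_O)$ to exclude gamble sets of the special form $\mathbb I_EA$. They cannot be expected to describe the whole extension, as we now illustrate. The example plays no part in the proof.

**Running example.** Take $n=2$, $I=\{1\}$, $O=\{2\}$, $\mathcal X_1=\{a,b\}$, $\mathcal X_2=\{\mathrm H,\mathrm T\}$ and $K_O=K_{\mathrm{coin}}$. Let $B:=\{-\mathbb I_{\{a\}}u,\mathbb I_{\{b\}}u\}$. Every $D$ in $\overline{\mathbf D}_O(K_O)$ contains $u$ or $-u$, so its lift meets $B$. On the other hand, the coherent set
$$D':=\{f:f(a,\cdot)\in D_{\mathrm H}\}\cup\{f:f(a,\cdot)=0\text{ and }f(b,\cdot)\in D_{\mathrm T}\}$$
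is disjoint from $B$. It meets every $\mathbb I_EA$ in $\mathcal A^{\mathrm{irr}}_{I\to O}$: use a gamble in $A\cap D_{\mathrm H}$ if $a\in E$, and one in $A\cap D_{\mathrm T}$ otherwise. By Proposition 2, $B$ does not belong to $K^{\mathrm{irr}}_{I\cup O}$, which here is the irrelevant natural extension.

In this example $D^\uparrow$ is the irrelevant natural extension of $D$ in the sense of [3]. So the representation by these extensions that is conjectured in [7, Section 5] does not hold in general. ⧫

## 4. DISCUSSION AND CONCLUSIONS

The substance of Theorem 4 is the implication from left to right in Equation (2). Proving it directly calls for an analysis of every way in which $\mathbb I_EA$ might be derived from the assessment. Its contrapositive needs only one compatible set of desirable gambles that is disjoint from $\mathbb I_EA$, and Lemmas 1 and 3 supply it. Consistency is the special case $A=\emptyset$.

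Because we never sum over a possibility space, these spaces may be infinite. The finiteness of gamble sets does matter, since it is what allows us to apply Zorn's lemma. We use that lemma for both equalities in Equation (3), whereas [7] invokes the representation theorem only for the second.

## APPENDIX A. PROOFS

*Proof of Lemma 1.* Call a set of gambles *free* if it includes no member of $K$. By K$_4$, $B$ is free. The members of $K$ are finite, so the union of a non-empty chain of free sets is free. By Zorn's lemma there is a maximal free set $N\supseteq B$.

Let $D:=\mathcal L\setminus N$. Then $D$ is disjoint from $B$, and it meets every member of $K$ because $N$ is free. It remains to show that $D$ is coherent. By maximality, for each $f$ in $D$ there is some $A_f$ in $K$ with $A_f\subseteq N\cup\{f\}$.

For D$_1$: if $0\in D$, then $N$ includes $A_0\setminus\{0\}$, which belongs to $K$ by K$_1$. This is impossible.

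For D$_2$: if $f>0$, then $\{f\}\in K$ by K$_2$, so $D$ meets $\{f\}$.

For D$_3$: let $f,g\in D$ and $(\lambda,\mu)>0$. Apply K$_3$ to $A_f$ and $A_g$, choosing for the pair $(u,v)\in A_f\times A_g$ the positive combination
$$\begin{cases}u&\text{if }u\ne f,\\ v&\text{if }u=f\text{ and }v\ne g,\\ \lambda f+\mu g&\text{if }u=f\text{ and }v=g.\end{cases}$$
This gives a member of $K$ that is included in $N\cup\{\lambda f+\mu g\}$. Since $N$ is free, $\lambda f+\mu g\notin N$. □

*Proof of Proposition 2.* Each member of $\mathcal L^{\mathrm s}_{>0}\cup\mathcal A$ is its own certificate, so $\operatorname{Ex}(\mathcal A)$ includes $\mathcal A$ and satisfies K$_2$. Condition (1) survives removing $0$ from $B$ or enlarging $B$, which gives K$_1$ and K$_4$.

For K$_3$, let $B_1,B_2\in\operatorname{Ex}(\mathcal A)$ and $C=\{\lambda_{u,v}u+\mu_{u,v}v:u\in B_1,v\in B_2\}$, with all $(\lambda_{u,v},\mu_{u,v})>0$. Join certificates for $B_1$ and $B_2$ into one list $A_1,\dots,A_m$. For any choice of $f_k\in A_k$, the set $\operatorname{posi}(\{f_1,\dots,f_m\})$ either meets $\mathcal L_{\le0}$, or contains some $u\in B_1$ and some $v\in B_2$, and then also $\lambda_{u,v}u+\mu_{u,v}v$. So the joined list is a certificate for $C$. Thus $\operatorname{Ex}(\mathcal A)$ satisfies K$_1$–K$_4$, which proves the final statement.

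(i)⇒(ii). Let $A_1,\dots,A_m$ be a certificate for $B$, and let $D\in\overline{\mathbf D}(\mathcal A)$. As $D$ meets every member of $\mathcal L^{\mathrm s}_{>0}\cup\mathcal A$, we can choose $f_k\in A_k\cap D$. By (1), $D=\operatorname{posi}(D)$ meets $B\cup\mathcal L_{\le0}$, and hence $B$.

(ii)⇒(iii). If a coherent $K\supseteq\mathcal A$ does not contain $B$, Lemma 1 gives a $D$ in $\overline{\mathbf D}(K)\subseteq\overline{\mathbf D}(\mathcal A)$ that is disjoint from $B$.

(iii)⇒(i). If $\emptyset\notin\operatorname{Ex}(\mathcal A)$, take $K=\operatorname{Ex}(\mathcal A)$. Otherwise $\operatorname{Ex}(\mathcal A)$ contains every gamble set, by K$_4$. □

*Proof of Lemma 3.* Axiom D$_1$ holds by definition, and D$_2$ holds because the slices of a positive gamble are positive or zero. For D$_3$, let $f,g\in D^\uparrow$ and, say, $\lambda>0$ and $\mu\ge0$. Every slice of $\lambda f+\mu g$ lies in $D\cup\{0\}$. Where the slice of $f$ is non-zero, that of $\lambda f+\mu g$ lies in $D$, so $\lambda f+\mu g\ne0$.

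Finally, every slice of $\mathbb I_Eg$ is $g$ or $0$, and at least one is $g$. Since $0\notin D$, the equivalence follows. □

*Proof of Theorem 4.* Write $\mathcal A:=\mathcal A^{\mathrm{irr}}_{I\to O}$, $K^{\mathrm{irr}}:=K^{\mathrm{irr}}_{I\cup O}=\operatorname{Ex}_{I\cup O}(\mathcal A)$ and $M:=\operatorname{Ex}_{1:n}(\mathcal A)$.

*The set $M$ is the irrelevant natural extension.* Let $A\in\mathcal Q(\mathcal X_O)$ and $\emptyset\ne E\subseteq\mathcal X_I$. If $A\in K_O$, then $\mathbb I_EA\in\mathcal A\subseteq M$. If $A\notin K_O$, Lemma 1 gives a $D$ in $\overline{\mathbf D}_O(K_O)$ that is disjoint from $A$. By Lemma 3 with $J=O$, the coherent set $D^\uparrow$ meets every member of $\mathcal A$ and is disjoint from $\mathbb I_EA$. Hence $\mathbb I_EA\notin M$ by Proposition 2.

So $M$ satisfies (2). Taking $A=\emptyset$ gives $\emptyset\notin M$, so $M$ is coherent. Any coherent $K$ that satisfies (2) includes $\mathcal A$, and therefore includes $M$ by Proposition 2. Thus $M=\operatorname{ext}^{\mathrm{irr}}_{1:n}(K_O)$.

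*The first equality in (3).* A certificate on $\mathcal X_{I\cup O}$ is also one on $\mathcal X_{1:n}$, so $\mathcal A\subseteq K^{\mathrm{irr}}\subseteq M$. Hence $\emptyset\notin K^{\mathrm{irr}}$, and $K^{\mathrm{irr}}$ is coherent. These inclusions also show that a coherent $K\subseteq\mathcal Q(\mathcal X_{1:n})$ includes $\mathcal A$ if and only if it includes $K^{\mathrm{irr}}$. By the equivalence of (i) and (iii) in Proposition 2,
$$M=\operatorname{Ex}_{1:n}(K^{\mathrm{irr}})=\operatorname{ext}_{1:n}(K^{\mathrm{irr}}).$$

*The second equality in (3).* By the equivalence of (i) and (ii), $M$ consists of the gamble sets that meet every element of $\mathcal D:=\overline{\mathbf D}_{1:n}(K^{\mathrm{irr}})$. We finish with the comparison used in the proof of [7, Proposition 12].

If $D\in\overline{\mathbf D}_{I\cup O}(K^{\mathrm{irr}})$, then $\operatorname{ext}^{\mathbf D}_{1:n}(D)\in\mathcal D$. Indeed, this set includes $D$ and satisfies D$_2$ and D$_3$ by construction. It satisfies D$_1$ because, by Lemma 3 with $J=I\cup O$, it is included in $D^\uparrow$.

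Conversely, every $D'$ in $\mathcal D$ includes such a set. To see this, let $D:=D'\cap\mathcal L(\mathcal X_{I\cup O})$. This set inherits D$_1$–D$_3$, and it meets every member of $K^{\mathrm{irr}}$ because these members consist of gambles on $\mathcal X_{I\cup O}$. Moreover, $\operatorname{ext}^{\mathbf D}_{1:n}(D)\subseteq\operatorname{posi}(D')=D'$.

A gamble set therefore meets every element of $\mathcal D$ if and only if it meets $\operatorname{ext}^{\mathbf D}_{1:n}(D)$ for every $D$ in $\overline{\mathbf D}_{I\cup O}(K^{\mathrm{irr}})$. □

## REFERENCES

[1] Catrin Campbell-Moore. Results about sets of desirable gamble sets. arXiv:2404.17924, 2024.

[2] Jasper De Bock and Gert de Cooman. A desirability-based axiomatisation for coherent choice functions. In *Uncertainty Modelling in Data Science: Proceedings of SMPS 2018*, pages 46–53, 2018. Version with proofs: arXiv:1806.01044.

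[3] Gert de Cooman and Enrique Miranda. Irrelevant and independent natural extension for sets of desirable gambles. *Journal of Artificial Intelligence Research*, 45:601–640, 2012.

[4] Gert de Cooman, Arthur Van Camp, and Jasper De Bock. The logic behind desirable sets of things, and its filter representation. arXiv:2302.08176, 2023.

[5] Dana Scott. Completeness and axiomatizability in many-valued logic. In *Proceedings of the Tarski Symposium*, pages 411–435. American Mathematical Society, 1974.

[6] Teddy Seidenfeld, Mark J. Schervish, and Joseph B. Kadane. Coherent choice functions under uncertainty. *Synthese*, 172(1):157–176, 2010.

[7] Arthur Van Camp and Enrique Miranda. Modelling epistemic irrelevance with choice functions. *International Journal of Approximate Reasoning*, 125:49–72, 2020. Numbering follows the authors' version with the expanded proof of Proposition 12.

[8] Arthur Van Camp, Kevin Blackwell, and Jason Konek. Independent natural extension for choice functions. In *Proceedings of Machine Learning Research, Volume 147 (ISIPTA 2021)*, pages 320–330, 2021.
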